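\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A second moment suffices when computing query co-occurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the AttEST model of Dippel et al., in which search queries are emitted by latent product vectors. Its main theorem gives a closed form for the probability that two queries co-occur, and implies that their point-wise mutual information (PMI) matrix is nearly of low rank. The earlier proof rests on a superpolynomial tail bound for the partition function and on discarding exceptional events. We give a one-page proof that needs neither. Jensen's inequality bounds the partition function from below everywhere, and after that its variance is enough.

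The proof also determines the effect of the noise in the model. The published formula leaves the noise out, and we show that this causes a relative error of the same order as the expected number of noise trigrams. The theorem therefore needs a small-noise condition that its statement lacks. We prove it with the optimal dependence on the noise, and give a corrected formula that is accurate at every noise level.
\end{abstract}

\section{Introduction}

Embeddings of words and search queries are often learned from co-occurrence counts. One explanation for their success is that the PMI matrix of these counts is close to a matrix of inner products. Arora et al.~\cite{randwalk} derived this property for words from a generative model, RAND-WALK. Dippel et al.~\cite{attest} adapted the model to e-commerce. In their version, AttEST, a customer has a product in mind and types a sequence of trigrams. Each trigram is drawn either from a log-linear distribution around the product or, as noise, uniformly from the vocabulary.

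In this work, we give a simpler proof of the AttEST co-occurrence formula \cite[Theorem~1]{attest}. The probability in question is an average, over products, of exponentials divided by partition functions. For $n$ trigrams from a vocabulary of size $m$, it is of order $m^{-n}$. The usual argument replaces each partition function by a constant outside an exceptional set of products. It then shows that this set is rarer than any power of $m$ and that its contribution is negligible.

No exceptional set is needed. By Jensen's inequality, \emph{every} partition function is at least $m$ times the exponential of a linear function of the product. So after multiplication by $m^n$ the integrand has bounded moments, and by Cauchy--Schwarz it is enough to approximate its factors in mean square.

\medskip\noindent\textbf{Our results}\quad
We prove the co-occurrence formula (Theorem~\ref{thm:pair}) with relative error
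\[
\Theta(\nu)\pm O(\sigma+\eps_p+1/d).
\]
Here $d$ is the dimension, $\eps_p$ is the largest distance between adjacent products, and $\nu$ is the expected number of noise trigrams in the two queries. The number $\sigma$ depends only on the vocabulary and has root mean square $O(1/\sqrt m)$. The single-query formula and the low rank of the PMI follow at once. The proof uses one power series and one variance computation, both given in full, and no lemma from \cite{attest} or \cite{randwalk}. It also allows products at distance $\eps_p$, as in the definition of the model, whereas the proof in \cite{attest} takes distance $\eps_p/d$.

The term $\Theta(\nu)$ is a lower bound as well as an upper bound. In \cite{attest} the formula is stated for all noise levels, with an unspecified error. If that error is meant to vanish at a fixed positive noise level, the statement is false. Section~\ref{sec:noise} locates the faulty step, shows that our error is within that of \cite{attest} whenever the step is valid, and corrects the formula in the remaining cases.

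\medskip\noindent\textbf{Related work}\quad
The closest argument is that of \cite[Lemma~2.1 and Theorem~2.2]{randwalk}. It proves concentration of a sum of heavy-tailed variables with failure probability $\exp(-\Omega(\log^2m))$. It then bounds the exceptional contribution separately for small and large $d$, and compares the sphere with a Gaussian. The proof in \cite{attest} imports the concentration lemma and the Gaussian comparison, and adds a second exceptional event for the noise. We keep the overall plan of these papers: freeze the partition function at its mean, merge the two latent vectors, and integrate over the sphere.

Later extensions to word composition \cite{frandsen} and to knowledge graphs \cite{relwalk} use the same concentration lemma, and \cite{lu} treats dependent embeddings through a log-Sobolev inequality. Frandsen and Ge~\cite{frandsen} already use a lower bound on the partition function that holds in all directions. Theirs is a high-probability statement for $m\gg d\log d$, used alongside the concentration lemma. Ours is deterministic and makes that lemma unnecessary. Jensen's bound for sums of exponentials and the moments of the sphere are classical. Our contribution is their use in a single mean-square comparison, together with the analysis of the noise.

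\section{AttEST: Model and Theoretical Results}

We first recall the model of \cite{attest}. Let $d\ge2$. The vocabulary $T$ consists of $m$ independent trigram vectors $s\cdot g$, where $g\sim\mathcal N(0,I_d)$ and $s\in[0,\kappa]$ is an independent scalar. A product $p$ is a uniform point on the unit sphere of $\RR^d$. Given $p$, the trigrams of a query are independent, and the one in position $i\le N$ has law
\[
P_{p,i}(t)=\alpha_i\frac{e^{\beta_i\ip{t,p}}}{Z_{p,i}}+\frac{1-\alpha_i}{m},
\qquad Z_{p,i}=\sum_{t\in T}e^{\beta_i\ip{t,p}},
\qquad \alpha_i\in(1/2,1].
\]
Adjacent queries come from two independent products $p,p'$ conditioned on $\norm{p-p'}\le\eps_p$. The law of this pair is invariant under orthogonal maps, so $p$ and $p'$ are each uniform. As in \cite{attest}, we fix the query lengths $n(q),n(q')\le N$ and put
\[
\Pr[q,q']=\EE\prod_{i\le n(q)}P_{p,i}(t_i)\prod_{j\le n(q')}P_{p',j}(t'_j),
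\qquad
\Pr[q]=\EE\prod_{i\le n(q)}P_{p,i}(t_i).
\]
Here $\EE$ averages over the products with $T$ fixed, and $\norm{X}_2=(\EE X^2)^{1/2}$. We write $\EE_T$ for averages over the vocabulary.

Assume $|\beta_i|\le B$, fix $K\ge3\kappa$, and call a trigram \emph{short} if $\norm t\le K\sqrt d$. All implied constants depend only on $N,B,\kappa,K$. The proof in \cite{attest} relies on the same bounds: it treats query lengths as constants, takes the partition functions to be $\Theta(m)$, and takes trigram norms to be $O(\sqrt d)$.

\subsection{The sphere and the vocabulary}

The proof needs two facts. Each takes a few lines to verify (Appendix~\ref{app:lemmas}).

\begin{lemma}\label{lem:sphere}
Let $v\in\RR^d$ and $\lambda=\norm v^2/(2d)$. Then $(1-\lambda^2/d)\,e^\lambda\le\EE e^{\ip{v,p}}\le e^\lambda$.
\end{lemma}

As in \cite{randwalk}, the constant that replaces $Z_{p,i}$ is its mean, which does not depend on $p$:
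\begin{equation}\label{eq:Z}
Z_i=\EE_TZ_{p,i}=m\,\EE_s e^{\beta_i^2s^2/2}\in\big[m,\;m\,e^{\kappa^2B^2/2}\big].
\end{equation}
We measure the irregularity of a vocabulary by the number $\sigma\ge0$ given by
\[
\sigma^2=\frac{\norm\mu^2}{d}+\sum_{i\le N}\Big\|\frac{Z_{p,i}}{Z_i}-1\Big\|_2^2,
\qquad\text{where }\mu=\frac1m\sum_{t\in T}t.
\]

\begin{lemma}\label{lem:vocab}
$\EE_T\,\sigma^2=O(1/m)$. Hence $\sigma=O(1/\sqrt{\eta m})$ with probability at least $1-\eta$, for any $\eta\in(0,1)$.
\end{lemma}

\subsection{Low rank of PMI}

Write $v_q=\sum_{i\le n(q)}\beta_it_i$ for the vector of a query $q$.

\begin{theorem}\label{thm:pair}
Fix a vocabulary with $\sigma\le1$, and let $\eps=\sigma+\eps_p+1/d$. For all queries $q,q'$ made of short trigrams,
\[
\Pr[q,q']=\big(1+\Theta(\nu)\pm O(\eps)\big)\cdot
\Bigg(\prod_{i\le n(q)}\frac{\alpha_i}{Z_i}\prod_{j\le n(q')}\frac{\alpha_j}{Z_j}\Bigg)\cdot
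\exp\Bigg(\frac{\norm{v_q+v_{q'}}^2}{2d}\Bigg).
\]
Here $\nu=\sum_{i\le n(q)}(1-\alpha_i)+\sum_{j\le n(q')}(1-\alpha_j)$, and $\Theta(\nu)$ lies between two positive constant multiples of $\nu$.
\end{theorem}

\begin{proof}
List the trigrams of both queries as $t_1,\dots,t_n$, so that $n\le2N$. Let $p_k\in\{p,p'\}$ be the product that emits $t_k$, and let $\alpha_k,\beta_k,Z_k,Z_{p_k,k}$ refer to the position of $t_k$ in its own query. Put
\[
x_k=\frac{m\,e^{\beta_k\ip{t_k,p_k}}}{Z_{p_k,k}},\qquad
y_k=\frac{m\,e^{\beta_k\ip{t_k,p_k}}}{Z_k},\qquad
z_k=\frac{m\,e^{\beta_k\ip{t_k,p}}}{Z_k}.
\]
Then $m^n\Pr[q,q']=\EE\prod_k(\alpha_kx_k+1-\alpha_k)$. We will replace each $x_k$ by $z_k$ and then integrate.

\smallskip\noindent\emph{Bound the factors.}
Jensen's inequality gives $Z_{p,i}\ge m\,e^{\beta_i\ip{\mu,p}}$ for every $p$. Since also $Z_k\ge m$,
\[
x_k\le e^{\beta_k\ip{t_k-\mu,\,p_k}},\qquad
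y_k\le e^{\beta_k\ip{t_k,p_k}},\qquad
z_k\le e^{\beta_k\ip{t_k,p}}.
\]
As $\norm\mu\le\sqrt d$, each exponent is the inner product of a uniform unit vector with a fixed vector of norm at most $B(K+1)\sqrt d$. Let $H$ be the maximum of $1$ and all the $x_k,y_k,z_k$. By Lemma~\ref{lem:sphere},
\[
\EE H^{2n}\le1+3n\,e^{2n^2B^2(K+1)^2}=O(1).
\]

\smallskip\noindent\emph{Compare in mean square.}
We have $y_k-x_k=x_k(Z_{p_k,k}/Z_k-1)$ and $|y_k-z_k|\le H\,|\log(y_k/z_k)|$. Thus
\[
|x_k-z_k|\le HD_k,\qquad D_k=\Big|\frac{Z_{p_k,k}}{Z_k}-1\Big|+\big|\beta_k\ip{t_k,p_k-p}\big|.
\]
The law of $p'-p$ is orthogonally invariant, so $\EE\ip{t_k,p'-p}^2=\norm{t_k}^2\,\EE\norm{p'-p}^2/d\le K^2\eps_p^2$. Hence $\norm{D_k}_2\le\sigma+BK\eps_p$. Numbers $a_k,b_k\in[0,H]$ satisfy $|\prod_k a_k-\prod_k b_k|\le H^{n-1}\sum_k|a_k-b_k|$, by changing one factor at a time. This and Cauchy--Schwarz give
\begin{equation}\label{eq:compare}
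\Big|m^n\Pr[q,q']-\EE\prod_k(\alpha_kz_k+1-\alpha_k)\Big|
\le\sum_k\EE[H^nD_k]\le\norm{H^n}_2\sum_k\norm{D_k}_2=O(\eps).
\end{equation}

\smallskip\noindent\emph{Integrate.}
For $J\subseteq[n]$, define
\begin{equation}\label{eq:W}
W_J=\prod_{k\in J}\frac{\alpha_k}{Z_k}\;\prod_{k\notin J}\frac{1-\alpha_k}{m}\;\cdot\,
\exp\Bigg(\frac{\norm{\sum_{k\in J}\beta_kt_k}^2}{2d}\Bigg).
\end{equation}
The exponent lies in $[0,(nBK)^2/2]$, and $\alpha_km/Z_k=\Theta(1)$ by \eqref{eq:Z}. So $m^nW_J=\Theta\big(\prod_{k\notin J}(1-\alpha_k)\big)$. Expand the product in \eqref{eq:compare}. By Lemma~\ref{lem:sphere}, the term that takes $\alpha_kz_k$ exactly for $k\in J$ has expectation $(1\pm O(1/d))\,m^nW_J$. Therefore
\begin{equation}\label{eq:sum}
m^n\Pr[q,q']=\sum_{J\subseteq[n]}m^nW_J\pm O(\eps).
\end{equation}
The expression in the theorem is $W_{[n]}$, and $m^nW_{[n]}=\Theta(1)$. The other terms add up to $\Theta(\nu)$, because $\sum_{J\ne[n]}\prod_{k\notin J}(1-\alpha_k)$ lies between $\nu$ and $2^n\nu$. Dividing \eqref{eq:sum} by $m^nW_{[n]}$ finishes the proof.
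\end{proof}

The proof applies equally when $q'$ is empty, which gives \cite[Theorem~2]{attest}.

\begin{theorem}\label{thm:single}
Under the same assumptions, with $\nu=\sum_{i\le n(q)}(1-\alpha_i)$,
\[
\Pr[q]=\big(1+\Theta(\nu)\pm O(\sigma+1/d)\big)\cdot\Bigg(\prod_{i\le n(q)}\frac{\alpha_i}{Z_i}\Bigg)\cdot\exp\Bigg(\frac{\norm{v_q}^2}{2d}\Bigg).
\]
\end{theorem}

Taking logarithms and using $\norm{v_q+v_{q'}}^2-\norm{v_q}^2-\norm{v_{q'}}^2=2\ip{v_q,v_{q'}}$, we obtain \cite[Corollary~1]{attest}.

\begin{corollary}\label{cor:pmi}
In the setting of Theorem~\ref{thm:pair}, if $\eps+\nu$ is below a sufficiently small constant, then
\[
\mathrm{PMI}(q,q')=\log\frac{\Pr[q,q']}{\Pr[q]\Pr[q']}=\frac{\ip{v_q,v_{q'}}}{d}\pm O(\eps+\nu).
\]
\end{corollary}

The restriction to short trigrams is mild. Queries generated by the model meet it with probability $1-O(e^{-d/2})$, and if $d\ge2\log m$ then the whole vocabulary is short with probability at least $1-1/m$. The statement in \cite{attest} names no confidence level for the vocabulary. If one is wanted, the failure probability $\eta$ of Lemma~\ref{lem:vocab} can be lowered to $\exp(-\Omega(\log^2m))$, with $\eps=O(m^{-1/2}\log m+\eps_p+1/d)$. These supplementary facts are proved in Appendix~\ref{app:prob}.

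\subsection{The uniform component}\label{sec:noise}

By Theorem~\ref{thm:pair}, when $\eps\to0$ the relative error of the published formula tends to zero \emph{if and only if} $\nu\to0$. The obstruction is easiest to see when all $\beta_i=0$. Every trigram is then uniform and $\Pr[q,q']=m^{-n}$, while the formula gives $m^{-n}\prod_k\alpha_k$.

In \cite{attest} the noise is removed by Lemma~A.6. It asserts that, under a lower bound on $\beta_i$, the uniform term is with high probability at most a fraction $\eps_u$ of
\[
\alpha_i\frac{e^{\beta_i\ip{t,p}}}{Z_i}+\frac{1-\alpha_i}{m}.
\]
Its proof substitutes the lower bound for $\beta_i$ in the exponent, which goes in the wrong direction when $\ip{t,p}<0$. In fact, for each $t$ at least half of all products have $\beta_i\ip{t,p}\le0$. For these the first term is at most $\alpha_i/m$, so the uniform term is at least a fraction $1-\alpha_i$ of the total.

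The conclusion of that lemma can thus hold only if $1-\alpha_i\le\eps_u$. In that case $\nu\le2N\eps_u$, and our error is within the total
\[
\widetilde O(1/\sqrt m)+O(\eps_u)+O(\eps_p)+\widetilde O(1/d)
\]
incurred by the steps of the proof in \cite{attest}. When the noise is not small, one should keep all the terms of \eqref{eq:sum}. Since their sum is $\Theta(1)$, we have already proved the following.

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:pair}, for arbitrary $\alpha_i\in(1/2,1]$ and with $W_J$ as in \eqref{eq:W},
\[
\Pr[q,q']=(1\pm O(\eps))\sum_{J\subseteq[n]}W_J.
\]
\end{corollary}

\section{Conclusion}

The co-occurrence formula needs only a pointwise lower bound on the partition function and control of its variance. With $N=\alpha_1=\beta_1=1$, the same proof gives the RAND-WALK formula under its Gaussian prior. There the step $p'-p$ need not be isotropic, but it has length $O(\eps_p/\sqrt d)$, so $|\ip{t,p'-p}|=O(\eps_p)$ holds pointwise for short $t$. Like the earlier work, we have treated the query length as a constant, and our implied constants are exponential in $N^2$. Is there an equally short argument whose constants are polynomial in $N$ for typical queries?

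\appendix
\section{Proofs}

\subsection{The sphere and the vocabulary}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
A standard Gaussian vector is $g=\norm g\,p$ with independent factors, and $\EE\norm g^{2k}=d(d+2)\cdots(d+2k-2)$. Dividing $\EE\ip{v,g}^{2k}=(2k)!\,\norm v^{2k}/(2^kk!)$ by this number gives $\EE\ip{v,p}^{2k}$. The odd moments vanish, so
\[
\EE e^{\ip{v,p}}=\sum_{k\ge0}c_k\frac{\lambda^k}{k!},
\qquad
c_k=\prod_{j=0}^{k-1}\frac1{1+2j/d}\in\Big[1-\frac{k(k-1)}d,\;1\Big].
\]
Both bounds follow, since $\sum_kk(k-1)\lambda^k/k!=\lambda^2e^\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vocab}]
For fixed $p$, the ratio $Z_{p,i}/Z_i$ is an average of $m$ independent copies of $m\,e^{\beta_i\ip{t,p}}/Z_i$. This variable has mean $1$ and second moment at most $e^{2\kappa^2B^2}$, so $\EE_T(Z_{p,i}/Z_i-1)^2\le e^{2\kappa^2B^2}/m$. Average over $p$, sum over $i$, and add $\EE_T\norm\mu^2/d\le\kappa^2/m$. The second claim is Markov's inequality.
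\end{proof}

\subsection{Supplementary probability estimates}\label{app:prob}

This subsection is not used in the proofs above. It describes how often the hypotheses of Theorem~\ref{thm:pair} hold. Since $\EE e^{\norm g^2/4}=2^{d/2}$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big[\norm g^2>9D\big]\le e^{-D}\qquad\text{for all }D\ge d.
\end{equation}

\begin{lemma}
The whole vocabulary is short with probability at least $1-me^{-d}$. For any $m$, a query generated by the model consists of short trigrams with probability $1-O(e^{-d/2})$, taken over $T$ and the query.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:tail} and a union bound. For the second, fix $p$ and $i$, and let $t$ be the first vector of $T$. By symmetry and Jensen's inequality, the probability that the trigram emitted in position $i$ is not short is
\[
\EE_T\big[mP_{p,i}(t)\,\mathbf 1_{\norm t>K\sqrt d}\big]
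\le\EE_T\big[\big(e^{\beta_i\ip{t-\mu,p}}+1\big)\mathbf 1_{\norm t>K\sqrt d}\big].
\]
Given the scalars $s$, the variable $\ip{t-\mu,p}$ is a centered Gaussian of variance at most $\kappa^2$. By Cauchy--Schwarz and \eqref{eq:tail}, the right side is $O(e^{-d/2})$.
\end{proof}

\begin{lemma}
For large $m$, we have $\sigma\le O(m^{-1/2}\log m)+1/d$ with probability $1-\exp(-\Omega(\log^2m))$.
\end{lemma}

\begin{proof}
We use the bounded differences inequality \cite{mcdiarmid}: if a function of $m$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by $u$ with probability at most $\exp(-2u^2/(mb^2))$.

Let $c=1/(12\kappa B)$, $D=\max(d,c^2\log^2m)$ and $R=3\kappa\sqrt D$. Fix $i$ and set
\[
f_t(p)=\mathbf 1_{\norm t\le R}\cdot\frac{m\,e^{\beta_i\ip{t,p}}}{Z_i},
\qquad
\Delta=\Big\|\frac1m\sum_{t\in T}f_t-1\Big\|_2.
\]
Then $\norm{f_t}_2\le L$ for every $t$. Here $L=e^{9\kappa^2B^2}$ if $D=d$, by Lemma~\ref{lem:sphere}, and $L=e^{BR}=m^{1/4}$ otherwise. For each $p$, the mean of $f_t(p)$ over $t$ is $1-O(e^{-D/2})$, by Cauchy--Schwarz and \eqref{eq:tail}. So $\EE_T\Delta\le L/\sqrt m+O(e^{-D/2})=O(L/\sqrt m)$. One trigram changes $\Delta$ by at most $2L/m$. Hence $\Delta=O(Lm^{-1/2}\log m)$ except with probability $e^{-(\log^2m)/2}$.

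By \eqref{eq:tail}, except with probability $me^{-D}$ no trigram is longer than $R$, and then $\Delta=\norm{Z_{p,i}/Z_i-1}_2$. Given the scalars, $\mu$ is a spherical Gaussian with coordinate variance at most $\kappa^2/m$. So $\norm\mu^2/d\le9\kappa^2D/(dm)=O(m^{-1}\log^2m)$ except with probability $e^{-D}$. A union bound over these events and over $i\le N$ gives $\sigma=O(Lm^{-1/2}\log m)$ with the stated probability. If $D=d$, this is the claim. Otherwise $d<c^2\log^2m$, and $\sigma=O(m^{-1/4}\log m)\le1/d$ for large $m$.
\end{proof}

\end{document}
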